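# Geometric Taint: Optimal Sound Labels for First-Order Information Flow in LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Information flow control for LLM agents labels each output with the sources it depends on. Listing every source causes taint explosion, while dropping sources with low influence scores gives no noninterference guarantee. We determine how small a randomized label can be when it must satisfy exact noninterference against every coalition of sources and leave the output distribution unchanged. For the Gaussian channel of Geometric Information Flow (GIF), with each source ranging over a unit ball, the optimal worst-case expected label size equals an explicit function $\Gamma$ of the Fisher pullback, up to universal constants. The upper bound extends to softmax transcripts of any length, provided the logits are affine in the sources and move by at most $\beta$ per token. Its constant depends only on $\beta$, and no smaller function of the accumulated pullback suffices, up to constants. Influence scores alone do not determine the answer: two $n$-source models with identical scores can need labels of sizes $\Theta(\sqrt n)$ and $\Theta(n)$. For general nonlinear models our bound acquires a linearization term, and we show that some such term is necessary.

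## 1 Introduction

An LLM agent reads from many parties before it acts. Information Flow Control (IFC) protects the action by attaching a label that names the parties on whom it depends (Denning, 1976). The label is meaningful if it satisfies noninterference: parties it omits can neither steer the action nor leak through it. A model mixes its entire context, so the obvious sound label names everyone. This is taint explosion.

Storek et al. (2026) attack this problem with Geometric Information Flow (GIF). They pull the Fisher geometry of the next-token distribution back to the input, and score each span by the mutual information of the resulting Gaussian channel. The score bounds the true flow into one token as the perturbation tends to zero. Their system then keeps the highest-scoring spans.

That last step has no soundness guarantee. Many weak sources can act together, and the decision to omit a source can itself depend on that source. The question behind the approach therefore remains: given the geometry, how many sources must a sound label name?

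We answer this question for the Gaussian channel and, up to a worst-case matching bound, for linearized softmax generation with bounded logit movement. Our labels are random. They are drawn after generation and arranged so that the flow from unlabeled sources is exactly zero, even when every source affects every token. The guarantee covers all simultaneous substitutions within the source domain and assumes no prior.

The contributions are:

1. a characterization of the optimal sound label size for the GIF channel, with constants independent of all dimensions (Theorem 2.3);
2. a labeler for whole first-order softmax transcripts, whose cost is governed by the sum of the per-token pullbacks (Theorem 2.5);
3. separations showing that influence scores, token-by-token labeling, and first-order geometry of a nonlinear model can each be off by polynomial factors (§4).

## 2 Geometric Taint

This section defines sound labels and states the main results. Full proofs appear in Appendix B.

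### 2.1 Setup and Sound Labels

There are $n$ sources. Source $i$ supplies $x_i\in\mathbb R^{d_i}$, the rescaled displacement of its embedding from a public reference. Inputs range over

$$\mathcal X:=\{x=(x_1,\dots,x_n):\ \|x_i\|\le1\text{ for all }i\}.$$

The upper bounds therefore cover any discrete substitutions whose embeddings lie in these balls. A *channel* is a family of positive densities $\pi_x(y)$ on a fixed output space. A *labeler* sees $x$ and $y$ and draws $S\subseteq[n]$ with probability $Q(S\mid x,y)$. It never alters $y$.

**Definition 2.1 (Soundness).** A labeler is *sound* if, for every $y$ and $S$, the joint density $\pi_x(y)Q(S\mid x,y)$ depends on $x$ only through $x_S$. The optimal label size is

$$\mathrm{Taint}(\pi):=\inf_{Q\text{ sound}}\ \sup_{x\in\mathcal X}\ \mathbb E_x|S|.$$

This is probabilistic noninterference for the lattice of subsets. Suppose a sink cleared for $C\subseteq[n]$ receives $(Y,S)$ when $S\subseteq C$, and a refusal otherwise. Soundness says that for every $C$, the law of what it receives, including the refusal, depends only on $x_C$. The guarantee concerns this joint law, so the label must be drawn only once per output.

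### 2.2 From Geometry to Labels

Let $J$ be the Jacobian of the hidden state with respect to $x$, let $W$ be the output head, and put $F_{\rm sm}(p)=\mathrm{diag}(p)-pp^\top$. The GIF channel is

$$Y\sim\mathcal N(Ax,I),\qquad A=F_{\rm sm}(p)^{1/2}WJ,$$

and its Fisher pullback is $M=A^\top A$. The influence of source $i$ is the trace of its diagonal block, $\mathrm{Inf}_i(M):=\operatorname{tr}M_{ii}$. Write $\mathrm{Diag}(\rho)$ for the block-diagonal matrix with blocks $\rho_iI_{d_i}$.

**Definition 2.2 (Geometric taint).** A vector $\rho\in(0,\infty)^n$ is *admissible* for $M\succeq0$ if

$$\rho_i\ge\sqrt{\mathrm{Inf}_i(M)}\quad\text{for all }i,\qquad\text{and}\qquad\mathrm{Diag}(\rho)\succeq M.$$

The geometric taint of $M$ is

$$\boxed{\ \Gamma(M):=\inf_{\rho\text{ admissible}}\ \sum_{i=1}^n\min\{1,\rho_i\}.\ }\tag{1}$$

The first constraint accounts for a source acting alone, and gives

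$$\sum_i\min\{1,\sqrt{\mathrm{Inf}_i(M)}\}\le\Gamma(M).\tag{2}$$

The second accounts for sources that push the output in a common direction.

Split $A=[A_1\cdots A_n]$ by source. The second constraint then reads $\sum_iA_iA_i^\top/\rho_i\preceq I$. Minimizing $\sum_i\rho_i/(1+\rho_i)$ is thus a semidefinite program in the variables $1/\rho_i$, and it determines $\Gamma(M)$ within a factor of two.

**Theorem 2.3 (Optimal labels for the GIF channel).** *For every matrix $A$, the channel $\pi_x=\mathcal N(Ax,I)$ on $\mathcal X$, with $M=A^\top A$, satisfies*

$$\frac{1}{2000}\,\Gamma(M)\le\mathrm{Taint}(\pi)\le42\,\Gamma(M).$$

The constants are not optimized. For this channel, taint explosion is avoidable exactly when $\Gamma(M)=o(n)$.

### 2.3 Whole Transcripts

A *first-order softmax model* generates $y=(y_1,\dots,y_L)$. At step $t$ it emits token $a$ with probability proportional to $p_t(a)\exp((B_tx)_a)$. Both the base distribution $p_t$ and the matrix $B_t$ may depend arbitrarily on $y_{<t}$; we call this dependence *feedback*. Linearizing the logits of an LLM in its sources gives such a model, with $B_t=WJ_t$.

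Define the token scores and the accumulated pullback by

$$s_t(a):=B_t^\top(e_a-p_t),\qquad M_t:=\sum_ap_t(a)s_t(a)s_t(a)^\top,\qquad M(y):=\sum_{t=1}^LM_t.$$

Here $M_t=B_t^\top F_{\rm sm}(p_t)B_t$ is the GIF pullback at step $t$. The likelihood is

$$\pi_x(y)=\prod_{t=1}^L\frac{p_t(y_t)\,e^{\langle s_t(y_t),x\rangle}}{Z_t(x)},\qquad Z_t(x):=\sum_ap_t(a)e^{\langle s_t(a),x\rangle}.\tag{3}$$

**Assumption 2.4 (Bounded movement).** $|\langle s_t(a),x\rangle|\le\beta$ for every step, prefix, token $a$, and $x\in\mathcal X$.

The assumption constrains each token separately, so the total flow can grow without bound in $L$. We write $s_{t,i}(a)$ for the $i$th block of $s_t(a)$.

**Theorem 2.5 (Labels for transcripts).** *Let $\pi$ be a first-order softmax model satisfying Assumption 2.4.*

*(a) There is a sound labeler such that, for every $x\in\mathcal X$,*

$$\mathbb E_x|S|\le C_\beta\,\mathbb E_x\Gamma(M(Y)),$$

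*where $C_\beta$ depends only on $\beta$.*

*(b) Suppose there is no feedback, so that $M(y)=M$ is constant, and that $\|s_{t,i}(a)\|^2\le\mathrm{Inf}_i(M)$ for all $t,i,a$. Then $\mathrm{Taint}(\pi)\ge e^{-4\beta}\,\Gamma(M)/2000$.*

*(c) Every $M\succeq0$ arises from a model as in (b) with $\beta=1$.*

Part (a) is a composition rule: add the pullbacks along the transcript that occurred, and label once. It loses no factor in the length, the vocabulary size, or the embedding dimension. Parts (b) and (c) show that, already at $\beta=1$, the function $\Gamma$ cannot be improved at any matrix by more than a constant factor.

## 3 Label Construction

Soundness can be checked one output at a time, as a property of the likelihood $F(x)=\pi_x(y)$. Call a family of laws $Q_x$ a *sound label for $F$* if $F(x)Q_x(S)$ depends only on $x_S$. Put $\Psi(b):=\sum_i\min\{1,\|b_i\|\}$, which is subadditive. Both upper bounds rest on the following result.

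**Theorem 3.1 (Labels for Gaussian likelihoods).** *Let $F(x)\propto\exp(\langle b,x\rangle-\frac12x^\top Mx)$ with $M\succeq0$. Then $F$ has a sound label such that, for every $x\in\mathcal X$,*

$$\mathbb E_x|S|\le40\,\Gamma(M)+2\,\Psi(\nabla\log F(x)).$$

The probability of omitting a set of sources must cancel the dependence of $F$ on those sources. This is easy when $\log F$ is linear or a convex quadratic. The obstacle is the concave Fisher term, which couples all pairs of sources.

We remove that term using a hidden Gaussian probe $g$. Source $i$ is omitted with probability proportional to $e^{-\langle A_ix_i,g\rangle}$, and averaging over $g$ produces a convex term that outweighs the concave one. Each labeled source reveals something about $g$, which weakens this effect. A budget matrix $X$ keeps the revealed information bounded in every direction.

**The scan.** Write $M=A^\top A$, fix an admissible $\rho$, and let $\varphi$ be the standard normal density. Draw $g\sim\mathcal N(0,4I)$, and set $X=I$ and $S_0=\emptyset$. For $i=1,\dots,n$:

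1. Replace $X$ by $X+A_iA_i^\top/\rho_i$. Choose an orthogonal $O_i$ such that $O_i^\top A_i^\top X^{-1}A_iO_i$ is diagonal, and set
$$\ell_i:=\operatorname{tr}(A_i^\top X^{-1}A_i),\qquad\lambda_i:=\max\{4\rho_i,\sqrt{8\ell_i}\}.$$

2. Put $w_i:=x_i+A_i^\top g/\lambda_i$ and
$$f_i:=1+\frac{\|w_i\|^2-\|x_i\|^2}{2}=1+\frac{\langle A_ix_i,g\rangle}{\lambda_i}+\frac{\|A_i^\top g\|^2}{2\lambda_i^2}\ \ge\ \frac12.\tag{4}$$
Let $\tau_i$ be the minimum of $\lambda_i$ and an exponential variable of rate $f_i$.

3. If $\tau_i<\lambda_i$, add $i$ to $S_0$ and draw $(\varepsilon_i,\eta_i)\in\{\pm1\}^{d_i}\times\mathbb R$ with density
$$2^{-d_i}\,\frac{1-\|x_i\|^2+\eta^2}{2f_i}\,\varphi\big(\eta-\langle O_i\varepsilon,w_i\rangle\big).\tag{5}$$
Then put $v_i:=A_iO_i\varepsilon_i/\lambda_i$ and replace $X$ by $X-4v_iv_i^\top$.

Expression (5) has total mass one because the average of $\langle O_i\varepsilon,w_i\rangle^2$ over $\varepsilon$ is $\|w_i\|^2$.

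The analysis has three parts. First, $X$ stays positive definite, and $\log\det X$ controls $\sum_i\lambda_i$. Second, this bounds $\mathbb E|S_0|$. Third, once $g$ is integrated out, the remaining log-likelihood is convex in the omitted sources, so the easy case finishes the label.

Softmax transcripts reduce to Theorem 3.1 because each $1/Z_t$ is an exact mixture of Gaussian likelihoods (Appendix B.3).

## 4 Consequences and Limits

### 4.1 Do influence scores determine the label size?

They do not. Let $n$ be a power of two and $d_i=1$. Generate $n$ independent binary tokens with uniform base distribution and scores $\pm h_t/n$, where $h_t\in\{\pm1\}^n$. Both bounds of Theorem 2.5 apply with $\beta=1$.

| Choice of $h_t$ | $M$ | $\mathrm{Inf}_i$ | Optimal label size |
|---|---|---|---|
| Rows of a Hadamard matrix | $I/n$ | $1/n$ | $\Theta(\sqrt n)$ |
| All equal to $\mathbf 1$ | $\mathbf 1\mathbf 1^\top/n$ | $1/n$ | $\Theta(n)$ |

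In the first row $\Gamma=\sqrt n$. In the second, suppose $m$ sources have $\rho_i<1$. Testing $\mathrm{Diag}(\rho)\succeq M$ on their indicator shows that the cost in (1) is at least $n-m+m^2/n\ge3n/4$.

Both matrices have norm at most one. Hence the GIF scores $\frac12\log\det(I+M_{TT})$ of the two models agree within a factor of two for every set $T$ of sources.

The first model also shows why the transcript should be labeled as a whole. At $x=0$, any sound label of a single token contains $i$ with probability at least $1-e^{-1/n}$, by (12) below. The union of independently drawn token labels thus has expected size at least $(1-1/e)n$, although $O(\sqrt n)$ suffices.

### 4.2 What survives for nonlinear models?

**Corollary 4.1.** *Let $\pi$ be as in Theorem 2.5(a), and let $\tilde\pi$ be any channel with the same inputs and outputs. Put $\delta(y):=\sup_x\max\{0,\log(\pi_x(y)/\tilde\pi_x(y))\}$. Then*

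$$\mathrm{Taint}(\tilde\pi)\le\sup_x\ \mathbb E_{Y\sim\pi_x}\big[C_\beta\Gamma(M(Y))+n\min\{1,\delta(Y)\}\big].$$

*Proof.* Use the labeler $Q$ of $\pi$ with probability $e^{-\delta(y)}\pi_x(y)/\tilde\pi_x(y)$, and otherwise return $[n]$. For $S\ne[n]$ the joint density is $e^{-\delta(y)}\pi_x(y)Q(S\mid x,y)$, which depends only on $x_S$. For $S=[n]$ there is nothing to check. The fallback has probability $\mathbb E_{Y\sim\pi_x}(1-e^{-\delta(Y)})$. □

If the logits of the two models differ by at most $\eta$ at every step, then $\delta\le2L\eta$. Under the local regularity assumption of GIF, imposed at every prefix, $\eta$ is quadratic in the perturbation radius.

### 4.3 Can the assumptions be dropped?

Without affine logits, even knowing the Fisher pullback at every input is not enough. Write $\mathrm{sig}(u)=1/(1+e^{-u})$.

**Proposition 4.2.** *For large $n$ there is a smooth binary channel on $[-1,1]^n$ whose Fisher pullback satisfies $\Gamma\le1$ at every input, but whose optimal label size is at least $n/1000$.*

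*Proof.* The binary entropy of $0.1$ is less than $0.47$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subseteq\{\pm1\}^n$ with $|\mathcal C|\le2^{n/2}$ and dual distance greater than $n/10$. Let $Y=1$ with probability $\mathrm{sig}(f(x))$, where

$$f(x):=\frac1{4n}\log\sum_{c\in\mathcal C}e^{4\langle c,x\rangle}.$$

The pullback is $\mathrm{sig}'(f)\nabla f\nabla f^\top$ and $|\partial_if|\le1/n$, so $\rho_i=1/n$ is admissible.

On $\mathcal C$ we have $f\ge1$. A uniform point of $\{\pm1\}^n$ has Hamming distance at least $n/10$ from $\mathcal C$ with probability $1-o(1)$, and then $f\le0.8+(\log2)/8<0.9$. So $\Pr(Y=1)$ differs by more than $0.01$ between a uniform codeword and a uniform point.

These two input laws have the same marginals on any $n/10$ coordinates. By soundness, the two laws of $(Y,S)$ agree on the event $|S|\le n/10$. Hence $\Pr(|S|>n/10)\ge0.01$. □

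The constant $C_\beta$ must grow at least exponentially. Take one token from the vocabulary $[n]$, with logits $x_a\log n$. Then $\beta\le2\log n$ and $M\preceq(\log^2n/n)I$, so $\Gamma(M)=O(\sqrt n\log n)$. Soundness gives

$$\Pr\nolimits_0(i\notin S)\le\sum_y\min\{\pi_0(y),\pi_{e_i}(y)\}\le\frac12+\frac1n,$$

so labels have expected size $\Omega(n)$.

## 5 Related Work

**Agentic IFC.** Costa et al. (2025) and Debenedetti et al. (2025) restructure agents to keep untrusted data away from privileged model calls. Garby et al. (2026) prove termination-insensitive probabilistic noninterference for an agent calculus in which a response inherits the label of its whole conversation. Russinovich (2026) obtains exact noninterference for a span by blocking its access to the rest of the computation. Siddiqui et al. (2025) select a subcontext after inspecting the full context and regenerate from it. Our definition keeps the original output and also constrains the selection of the label.

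**Flow through the model.** The channel, the pullback, and the influence score come from Storek et al. (2026), the closest earlier work. Xu et al. (2026) bound this local flow through attention and prune labels with a calibrated miss rate under exchangeability. They also show that a small Fisher score can hide a large finite effect, which is the obstruction behind Assumption 2.4. Neither work constructs noninterfering labels or proves lower bounds on their size.

**Mixtures of local channels.** A sound label expresses a channel as a mixture of local pieces, as in Kalikow (1990). For a fixed output it is a nonnegative combination of juntas (Göös et al., 2016). With one source, the optimum is given by the Doeblin coefficient (Makur & Singh, 2023). The linear case of our construction is the coupling of Edwards & Sokal (1988). Applied term by term to a quadratic, that coupling pays for the entrywise sum $\sum_{i,j}\|M_{ij}\|$, which Theorem 3.1 replaces by $\Gamma(M)$.

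**Techniques.** State-dependent Poisson selection of factors is used in minibatch Gibbs sampling (Zhang & De Sa, 2019). Our budget matrix adapts the barrier method of Batson et al. (2012) and the log-determinant accounting of Cohen et al. (2016). The coalition lower bound follows the idea of O'Donnell & Servedio (2007), with a smooth prior as in the van Trees inequality. To our knowledge, the cancellation of Fisher curvature by a hidden probe and the resulting characterization are new.

## 6 Conclusion

For the GIF channel, Fisher geometry determines the size of the best sound label up to constants. The same formula bounds the label of a whole first-order softmax transcript with bounded logit movement. It involves both the square roots of the influence scores and the alignment between sources.

The labeler uses explicit matrix operations and has not been evaluated on trained models. A matrix-free implementation remains open, as does an instance-wise lower bound in the presence of feedback.

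## A Preliminaries

### A.1 Cited Results

**(F1) Coin simulation** (Nacu & Peres, 2005, Theorem 2). Let $I\subset(0,1)$ be a closed interval and $f:I\to(0,1)$ be real analytic. There is an algorithm that tosses a coin of unknown bias $q\in I$ and outputs $1$ with probability $f(q)$. For each $q$, its number of tosses has an exponential tail.

**(F2) Pólya–Gamma identity** (Polson et al., 2013). There is a positive random variable $\omega_0$, with all moments finite, such that $\mathrm{sig}(u)=\frac12e^{u/2}\,\mathbb Ee^{-\omega_0u^2/2}$ for all real $u$.

**(F3) Symmetrization and contraction** (Ledoux & Talagrand, 1991, Chapters 4 and 6). Let $\varepsilon_t$ be independent uniform signs. For independent random functions $X_t$ with integrable sup norms,

$$\mathbb E\sup_u\sum_t\big(X_t(u)-\mathbb EX_t(u)\big)\le2\,\mathbb E\sup_u\sum_t\varepsilon_tX_t(u).$$

For a bounded set of vectors $r$ and $\lambda$-Lipschitz maps $\phi_t$,

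$$\mathbb E\sup_r\sum_t\varepsilon_t\phi_t(r_t)\le\lambda\,\mathbb E\sup_r\sum_t\varepsilon_tr_t.$$

**(F4) Poincaré inequality** (Brascamp & Lieb, 1976). Under a probability density $e^{-V}$ on a convex domain with $\nabla^2V\succeq I$, smooth functions satisfy $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$.

### A.2 Diagonal Domination

The first part of the next lemma is a block form of the little Grothendieck inequality (cf. Nesterov, 1998).

**Lemma A.1.** *For $K\succeq0$, let $V(K):=\min\{\sum_ie_i:\mathrm{Diag}(e)\succeq K\}$. Then $\max_{u\in\mathcal X}u^\top Ku\ge V(K)/48$. Consequently, for every $H\subseteq[n]$,*

$$\Gamma(K)\le|H|+\sum_{i\notin H}\sqrt{\mathrm{Inf}_i(K)}+96\max_{u\in\mathcal X,\ u_H=0}u^\top Ku.\tag{6}$$

*Proof.* Semidefinite duality gives $\Theta\succeq0$ with $\operatorname{tr}\Theta_{ii}=1$ and $\operatorname{tr}(K\Theta)=V(K)$. Let $\xi\sim\mathcal N(0,\Theta)$, so that $\mathbb E\|\xi_i\|^4\le3$.

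Write $\xi=\xi'+\xi''$, where $\xi'$ keeps the blocks of norm at most $\sqrt{12}$. Then $\mathbb E\|\xi_i''\|^2\le1/4$, so $\mathbb E\,\xi''^\top K\xi''\le V(K)/4$. The triangle inequality in $L^2$ gives $\mathbb E\,\xi'^\top K\xi'\ge V(K)/4$. Since $\xi'/\sqrt{12}\in\mathcal X$, the first claim follows.

For (6), use $K\preceq2K_{HH}\oplus2K_{H^cH^c}$. Take $\rho_i$ large on $H$. Elsewhere, let $\rho_i$ decrease to $2e_i+\sqrt{\mathrm{Inf}_i(K)}$, where $e$ attains $V(K_{H^cH^c})$. □

## B Geometric Taint: Full Proofs

All eigenbases and near-optimal admissible vectors are chosen by fixed measurable rules. The symbol $C_\beta$ denotes constants depending only on $\beta$.

### B.1 Refinement and the Convex Case

**Lemma B.1 (Refinement).** *At input $x$, draw a record $R$ with density $k_x(R)$ with respect to a fixed measure, and let $R$ determine a set $S_0$. Suppose that for each $R$ and each value of $x_{S_0}$, the function $x_{S_0^c}\mapsto F(x)k_x(R)$ is given a sound label $S_1\subseteq S_0^c$. Then $S_0\cup S_1$ is a sound label for $F$.*

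*Proof.* The product $F(x)k_x(R)\Pr_x(S_1\mid R)$ depends only on $x_{S_0\cup S_1}$. Integrate it over all $(R,S_1)$ with $S_0\cup S_1=S$. □

**Lemma B.2 (Convex case).** *If $F(x)\propto\exp(\langle b,x\rangle+\frac12x^\top Kx)$ with $K\succeq0$, then $F$ has a sound label with*

$$\mathbb E_x|S|\le2\Psi(\nabla\log F(x))+2\sum_i\sqrt{\mathrm{Inf}_i(K)}.$$

*Proof.* First let $K=0$. Omit each $i$ independently with probability $e^{-\|b_i\|-\langle b_i,x_i\rangle}$. This cancels the factor $e^{\langle b_i,x_i\rangle}$ of $F$, so the label is sound. Also $\Pr(i\in S)\le2\min\{1,\|b_i\|\}$.

For general $K$, use the Hubbard–Stratonovich transformation. Draw $\zeta\sim\mathcal N(K^{1/2}x,I)$ as a record, with $S_0=\emptyset$. As a function of $x$,

$$F(x)k_x(\zeta)\propto\exp\langle b+K^{1/2}\zeta,x\rangle.$$

The coefficient $b+K^{1/2}\zeta$ has law $\mathcal N(\nabla\log F(x),K)$. Apply the linear case and Lemma B.1. □

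### B.2 Proof of Theorem 3.1

If $M=0$, use Lemma B.2. Otherwise choose an admissible $\rho$ whose cost in (1) is at most $\frac{40}{39}\Gamma(M)$.

Put every source with $\rho_i\ge1$ in the label and fix its value. The restriction of $F$ to the other sources has the same form and the same partial gradients, and the restricted $\rho$ is admissible for it. By Lemma B.1, it now suffices to construct a label with

$$\mathbb E_x|S|\le39\Sigma+2\Psi(\nabla\log F(x)),\qquad\Sigma:=\sum_i\rho_i.$$

Run the scan of §3. Its record is

$$R=\big(S_0,\ (\tau_i,\varepsilon_i,\eta_i)_{i\in S_0}\big),$$

which does not include $g$. All the matrices $X$ and all of $\ell_i,\lambda_i,O_i,v_i,\tau_i$ are functions of $R$ alone.

**Step 1: Track the budget.** Since $O_i^\top A_i^\top X^{-1}A_iO_i$ is diagonal and $\varepsilon_i$ is a sign vector,

$$4v_i^\top X^{-1}v_i=4\ell_i/\lambda_i^2\le1/2.$$

Each subtraction therefore keeps $X$ positive definite and lowers $\log\det X$ by at most $\log2$.

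By concavity of $\log\det$, applied at the updated matrix, the addition at step $i$ raises $\log\det X$ by at least $\ell_i/\rho_i$. At the end,

$$\log\det X\le\operatorname{tr}(X-I)\le\sum_i\mathrm{Inf}_i(M)/\rho_i\le\Sigma.$$

Moreover, $\sum_iA_iA_i^\top/\rho_i\preceq I$ gives $0\prec X\preceq2I-4\sum_{i\in S_0}v_iv_i^\top$. Thus every record satisfies

$$\sum_i\frac{\ell_i}{\rho_i}\le\Sigma+|S_0|,\qquad\sum_{i\in S_0}v_iv_i^\top\preceq\frac12I.\tag{7}$$

**Step 2: Count the scanned labels.** Given $g$ and the earlier steps, source $i$ enters $S_0$ with probability at most

$$\lambda_if_i\le\lambda_i+\|A_i^\top g\|+\frac{\|A_i^\top g\|^2}{2\lambda_i}\le\frac32\lambda_i+\frac{\|A_i^\top g\|^2}{4\rho_i}.$$

The last term has mean $\mathrm{Inf}_i(M)/\rho_i\le\rho_i$. Also

$$\lambda_i\le4\rho_i+\sqrt{8\ell_i}\le12\rho_i+\frac{\ell_i}{4\rho_i}.$$

Summing and using (7),

$$\mathbb E|S_0|\le\frac32\Big(12\Sigma+\frac{\Sigma+\mathbb E|S_0|}4\Big)+\Sigma.$$

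Hence $\mathbb E|S_0|\le31\Sigma$.

**Step 3: Integrate out the probe.** Let $U=S_0^c$. The joint density of $(g,R)$ is a constant times

$$e^{-\|g\|^2/8}\prod_{i\in U}e^{-\lambda_if_i}\prod_{i\in S_0}e^{-\tau_if_i}\,\frac{1-\|x_i\|^2+\eta_i^2}{2^{d_i+1}}\,\varphi\big(\eta_i-\langle O_i\varepsilon_i,x_i\rangle-\langle v_i,g\rangle\big).$$

By (4), this equals

$$C\exp\Big(-\tfrac12g^\top Pg+\langle h-A_Ux_U,g\rangle\Big),$$

where $C$ and $h$ depend only on $(R,x_{S_0})$, and

$$P=\frac14I+\sum_i\frac{\tau_i}{\lambda_i^2}A_iA_i^\top+\sum_{i\in S_0}v_iv_i^\top.$$

We have $\tau_i/\lambda_i^2\le1/(4\rho_i)$. Together with (7), this gives $\frac14I\preceq P\preceq I$.

Gaussian integration yields

$$k_x(R)=C'\exp\Big(\tfrac12(h-A_Ux_U)^\top P^{-1}(h-A_Ux_U)\Big),$$

with $C'$ independent of $x_U$. It also identifies the posterior mean $m:=\mathbb E_x[g\mid R]=P^{-1}(h-A_Ux_U)$.

Consequently $\log(F(x)k_x(R))$ is a quadratic in $x_U$. Its gradient is $\nabla_U\log F(x)-A_U^\top m$, and its Hessian satisfies

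$$0\preceq A_U^\top(P^{-1}-I)A_U\preceq3M_{UU}.$$

**Step 4: Label the convex remainder.** Apply Lemma B.2 to this quadratic to obtain $S_1$. By Jensen's inequality, $\mathbb E\|A_i^\top m\|\le\mathbb E\|A_i^\top g\|\le2\rho_i$. Hence

$$\mathbb E|S_1|\le2\Psi(\nabla\log F(x))+(4+2\sqrt3)\Sigma\le2\Psi(\nabla\log F(x))+8\Sigma.$$

The union $S_0\cup S_1$ is sound by Lemma B.1 and has the required expected size. □

### B.3 Softmax as a Gaussian Mixture

Put $c:=e^{-\beta-1}/2$.

**Lemma B.3.** *There is a measure $\nu$ on $\mathbb R\times[0,\infty)$ such that, for $|u|\le\beta$,*

$$1-ce^u=\int e^{\theta u-\omega u^2/2}\,\nu(d\theta,d\omega).\tag{8}$$

*The probability law $\nu_u$ obtained by normalizing the integrand satisfies*

$$\mathbb E_{\nu_u}(\theta^2+\omega^2)\le C_\beta,\qquad\mathbb E_{\nu_u}(\theta-\omega u)=\frac{-ce^u}{1-ce^u}.\tag{9}$$

*Proof.* Work on $|u|\le\beta+1$ and put $q=\mathrm{sig}(u)$. The function $1-ce^u=1-cq/(1-q)$ is analytic in $q$, with values in $[1/2,1)$. Apply (F1), and let $N$ be the number of tosses. Its exponential tail is uniform in $q$, by compactness and the bound

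$$\Pr\nolimits_{q'}(N>k)\le\max\Big\{\frac{q'}q,\frac{1-q'}{1-q}\Big\}^k\,\Pr\nolimits_q(N>k).$$

Grouping accepting runs by their numbers of heads and tails gives

$$1-ce^u=\sum_{j,k}a_{jk}\,\mathrm{sig}(u)^j\,\mathrm{sig}(-u)^k,\qquad a_{jk}\ge0.$$

Substituting (F2) in each factor proves (8), with $\theta=(j-k)/2$ and $\omega$ a sum of $j+k$ independent copies of $\omega_0$.

Under $\nu_u$, the sum $j+k$ is distributed as $N$ conditioned on acceptance, an event of probability at least $1/2$. Each copy of $\omega_0$ is reweighted by a decreasing function, which cannot increase its second moment. This proves the moment bound on the whole larger interval.

The second $u$-derivative of the integrand in (8) is at most $(\theta-\omega u)^2+\omega$ times the integrand in absolute value. Its absolute integral is therefore uniformly bounded. Taylor's formula and Fubini's theorem allow one differentiation under the integral, which gives the identity in (9). □

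### B.4 Proof of Theorem 2.5(a)

Fix a transcript $y$, which fixes every $p_t$ and $s_t$, and write $M=M(y)$. In Steps 1–3, expectations are conditional on $x$ and $y$. Since $s_t$ is centered under $p_t$, we have $1\le Z_t(x)\le e^\beta$. Thus $c\le cZ_t\le1/2$.

**Step 1: Cancel the normalizers.** Put $u_t(a)=\langle s_t(a),x\rangle$. Independently for each $t$, draw $N_t$ with

$$\Pr(N_t=k)=cZ_t(1-cZ_t)^k,\qquad k\ge0.$$

Independently draw triples $(a_{tj},\theta_{tj},\omega_{tj})$, $j\ge1$, with common law

$$\frac{p_t(a)\,e^{\theta u_t(a)-\omega u_t(a)^2/2}}{1-cZ_t}\,\nu(d\theta,d\omega).$$

By (8) this is a probability law. Its token marginal is at most $2p_t(a)$, and given $a$, the pair $(\theta,\omega)$ has law $\nu_{u_t(a)}$.

The record $R$ consists of each $N_t$ and its first $N_t$ triples. Its density contains exactly one factor $Z_t(x)$ for each $t$, and these cancel the denominators in (3). Hence $\hat F(x):=\pi_x(y)k_x(R)$ has the form required by Theorem 3.1, with matrix

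$$\hat M=\sum_t\sum_{j\le N_t}\omega_{tj}\,s_t(a_{tj})s_t(a_{tj})^\top.$$

Theorem 3.1 and Lemma B.1 give a sound label with

$$\mathbb E|S|\le40\,\mathbb E\Gamma(\hat M)+2\,\mathbb E\Psi(\nabla\log\hat F(x)).\tag{10}$$

**Step 2: Bound the gradient.** We have $\nabla\log\hat F(x)=\sum_t(s_t(y_t)+G_t)$, where

$$G_t=\sum_{j\le N_t}\big(\theta_{tj}-\omega_{tj}u_t(a_{tj})\big)s_t(a_{tj}).$$

By (9),

$$\mathbb EG_t=\frac{1-cZ_t}{cZ_t}\cdot\frac{-c\nabla Z_t}{1-cZ_t}=-\nabla\log Z_t.$$

Since $\mathbb EN_t^2\le C_\beta$, (9) also gives $\mathbb E\|G_{t,i}\|^2\le C_\beta\mathrm{Inf}_i(M_t)$.

Thus $\nabla\log\hat F(x)-\nabla\log\pi_x(y)$ is a sum of independent centered vectors. Its $i$th block has second moment at most $C_\beta\mathrm{Inf}_i(M)$. By (2),

$$\mathbb E\Psi(\nabla\log\hat F(x))\le\Psi(\nabla\log\pi_x(y))+C_\beta\Gamma(M).$$

**Step 3: Bound the random pullback.** Let $\rho$ be admissible for $M$. Put $H=\{i:\rho_i\ge1\}$ and $\Sigma=\sum_{i\notin H}\rho_i$. Suprema below range over $u\in\mathcal X$ with $u_H=0$; for these, $u^\top Mu\le\Sigma$.

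For fixed $j\ge1$, set

$$\alpha_t=\omega_{tj}\mathbf 1\{N_t\ge j\},\qquad\hat s_t=s_t(a_{tj}),\qquad\hat M^{(j)}=\sum_t\alpha_t\hat s_t\hat s_t^\top.$$

The summands are independent and $\Pr(N_t\ge j)\le(1-c)^j$. So (9) gives

$$\mathbb E\hat M^{(j)}\preceq C_\beta(1-c)^jM,\qquad\sum_t\mathbb E\,\alpha_t^2\|\hat s_{t,i}\|^2\le C_\beta(1-c)^j\rho_i^2.$$

For $\alpha_t>0$, the map $r\mapsto r^2/\alpha_t$ is $2\beta$-Lipschitz on $|r|\le\beta\alpha_t$. Applying (F3) with $r_t=\alpha_t\langle\hat s_t,u\rangle$,

$$\begin{aligned}\mathbb E\sup_uu^\top\hat M^{(j)}u&\le C_\beta(1-c)^j\Sigma+4\beta\sum_{i\notin H}\mathbb E\Big\|\sum_t\varepsilon_t\alpha_t\hat s_{t,i}\Big\|\\&\le C_\beta(1-c)^{j/2}\Sigma.\end{aligned}$$

Summing over $j$ gives $\mathbb E\sup_uu^\top\hat Mu\le C_\beta\Sigma$. The bound on $\mathbb E\hat M^{(j)}$ also gives $\mathbb E\sqrt{\mathrm{Inf}_i(\hat M)}\le C_\beta\rho_i$.

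By (6), $\mathbb E\Gamma(\hat M)\le|H|+C_\beta\Sigma$. Optimize over $\rho$ and substitute in (10) to obtain a bound for each individual run:

$$\mathbb E\big[\,|S|\,\big|\,x,y\big]\le C_\beta\Gamma(M(y))+2\Psi(\nabla\log\pi_x(y)).\tag{11}$$

**Step 4: Average over transcripts.** Under $Y\sim\pi_x$, the block $\xi_i=\nabla_i\log\pi_x(Y)$ is the endpoint of a martingale with increments

$$s_{t,i}(Y_t)-\mathbb E_x[s_{t,i}(Y_t)\mid Y_{<t}].$$

The token probabilities are at most $e^\beta p_t$. The predictable variation $V_i$ is therefore at most $e^\beta\mathrm{Inf}_i(M(Y))$.

Stop just before the variation exceeds $r^2$. Chebyshev's inequality gives Lenglart's bound

$$\Pr(\|\xi_i\|>r)\le\Pr(V_i>r^2)+\mathbb E\min\{1,V_i/r^2\}.$$

Integrating over $r\in(0,1)$ yields $\mathbb E\min\{1,\|\xi_i\|\}\le3\,\mathbb E\min\{1,\sqrt{V_i}\}$. By (2),

$$\mathbb E_x\Psi(\nabla\log\pi_x(Y))\le3e^{\beta/2}\,\mathbb E_x\Gamma(M(Y)).$$

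Averaging (11) completes the proof. □

### B.5 The Lower Bound

**Proposition B.4.** *Let $\pi_x(y)=\pi_0(y)e^{\langle T(y),x\rangle-\Phi(x)}$, with $\Phi$ finite everywhere and $\mathbb E_0T=0$. Put $M=\nabla^2\Phi(0)$. Suppose that, for some $\kappa\ge1$,*

$$M/\kappa\preceq\nabla^2\Phi(x)\preceq\kappa M\ \text{ on }\mathcal X,\qquad\mathbb E_0\|T_i\|^4\le4\,\mathrm{Inf}_i(M)^2\ \text{ for all }i.$$

*Then $\Gamma(M)\le2000\,\kappa^2\,\mathrm{Taint}(\pi)$.*

*Proof.* Fix a sound labeler, and let $\Lambda=\sup_x\mathbb E_x|S|$.

**Step 1: Single sources.** For each $y$, the quantity $\pi_x(y)Q(i\notin S\mid x,y)$ does not depend on $x_i$. Compare $x=0$ with the input whose only nonzero block is $-T_i(y)/\|T_i(y)\|$. Jensen's inequality gives $\Phi\ge0$, so $Q(i\notin S\mid0,y)\le e^{-\|T_i(y)\|}$. This is also true when $T_i(y)=0$. Therefore

$$\Pr\nolimits_0(i\in S)\ge\mathbb E_0\big(1-e^{-\|T_i\|}\big).\tag{12}$$

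By the Paley–Zygmund inequality, $\|T_i\|\ge\frac12\sqrt{\mathrm{Inf}_i(M)}$ with probability at least $1/8$. Since $1-e^{-r/2}\ge\min\{1,r\}/3$,

$$\sum_i\min\{1,\sqrt{\mathrm{Inf}_i(M)}\}\le24\Lambda.\tag{13}$$

**Step 2: Choose a coalition.** Let $D$ minimize $\sum_i\log(1+D_i)$ over the closed convex set $\{D:\mathrm{Diag}(D)\succeq M\}$. Put $V=\sum_iD_i/(1+D_i)$. First-order optimality gives $\sum_iD_i'/(1+D_i)\ge V$ for every feasible $D'$.

Equivalently, the matrix

$$K=\mathrm{Diag}(1+D)^{-1/2}\,M\,\mathrm{Diag}(1+D)^{-1/2}$$

has $V(K)=V$. Applying Lemma A.1 and undoing the scaling gives a vector $u$ with

$$\|u_i\|^2\le\frac1{1+D_i},\qquad u^\top Mu\ge\frac V{48}.$$

Define $Uz=(z_1u_1,\dots,z_nu_n)$ for $z\in\mathbb R^n$. Then $U^\top MU\preceq\mathrm{diag}(D_i\|u_i\|^2)\preceq I$.

**Step 3: Bound what the output reveals.** Draw the $z_i$ independently with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$, and run the channel at $x=Uz$. The prior scores $\sigma_i=4z_i/(1-z_i^2)$ have mean zero and variance $10$. Put $\sigma=\sum_i\sigma_i$.

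By soundness, conditionally on $(Y,S)$ the coordinates outside $S$ retain their product prior and are independent of $z_S$. Thus $\operatorname{Var}(\sigma\mid Y,S)\ge10(n-|S|)$. The law of total variance gives

$$\operatorname{Var}\big(\mathbb E[\sigma\mid Y,S]\big)\le10\Lambda.\tag{14}$$

**Step 4: Exhibit a revealing statistic.** Define

$$\xi=\langle u,T(Y)\rangle,\qquad\psi(z)=\mathbb E[\xi\mid z]=\langle u,\nabla\Phi(Uz)\rangle,\qquad G(z)=U^\top\nabla^2\Phi(Uz)\,U.$$

Then $\nabla\psi=G\mathbf 1$ and $\operatorname{Var}(\xi\mid z)=\mathbf 1^\top G\mathbf 1$. Also $0\preceq G\preceq\kappa I$. Integration by parts gives

$$a:=\mathbb E[\sigma\xi]=\mathbb E\,\mathbf 1^\top G\mathbf 1\ge\frac{V}{48\kappa}.$$

The negative log-density of the prior has Hessian at least $4I$. By (F4),

$$\operatorname{Var}\xi\le a+\mathbb E\|G\mathbf 1\|^2\le2\kappa a.$$

Since $\xi$ is a function of $Y$, Cauchy–Schwarz and (14) give $a^2\le20\kappa a\Lambda$. Hence $V\le960\kappa^2\Lambda$.

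Finally, $\rho_i=\max\{D_i,\sqrt{\mathrm{Inf}_i(M)}\}+\epsilon$ is admissible for every $\epsilon>0$. Using (13) and $\min\{1,D_i\}\le2D_i/(1+D_i)$,

$$\Gamma(M)\le2V+24\Lambda\le2000\,\kappa^2\Lambda.\qquad\square$$

### B.6 Assembly of the Main Theorems

*Proof of Theorem 2.3.* Apply Theorem 3.1 to the likelihood of each output. The gradient $A^\top(Y-Ax)$ has law $\mathcal N(0,M)$, so (2) gives $\mathbb E_x\Psi(\nabla\log\pi_x(Y))\le\Gamma(M)$. This proves the upper bound.

For the lower bound, use Proposition B.4 with $T=A^\top Y$ and $\kappa=1$. Gaussian vectors satisfy its fourth-moment condition. □

*Proof of Theorem 2.5(b).* Without feedback, the model has the form of Proposition B.4 with $T=\sum_ts_t(Y_t)$. Each token probability lies between $e^{-2\beta}$ and $e^\beta$ times its base value. The identity $\operatorname{Var}f=\min_m\mathbb E(f-m)^2$ then allows $\kappa=e^{2\beta}$. By independence and the hypothesis on the scores,

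$$\mathbb E_0\|T_i\|^4\le3\,\mathrm{Inf}_i(M)^2+\sum_t\mathbb E_0\|s_{t,i}(Y_t)\|^4\le4\,\mathrm{Inf}_i(M)^2.$$

Proposition B.4 gives the claim. □

*Proof of Theorem 2.5(c).* Write $M=\sum_ka_ka_k^\top$. For each $k$, use $m$ independent binary tokens with uniform base distribution and scores $\pm a_k/\sqrt m$. The accumulated pullback is $M$, and $\|a_{k,i}\|^2/m\le\mathrm{Inf}_i(M)$. For large $m$, Assumption 2.4 holds with $\beta=1$. □
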